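\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}_h}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dvg}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary analysis of a massively parallel additive Schwarz preconditioner for high-order discontinuous Galerkin methods on nested polytopic grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

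\begin{document}
\maketitle

\begin{abstract}
In this article we give a short proof of the condition number estimate of Antonietti, Houston, Pennesi and S\"uli for a two-level non-overlapping additive Schwarz preconditioner for $hp$-version discontinuous Galerkin methods. The setting is theirs: nested quasi-uniform polytopic grids, which satisfy a shape condition that permits arbitrarily small faces, and a piecewise constant diffusion coefficient. We obtain the same dependence on the coefficient, the mesh sizes and the polynomial degrees. The coarse component of a discrete function is constructed by mollifying it and truncating a Legendre series, so that lifting operators, auxiliary boundary-value problems and elliptic regularity are not needed. As a by-product, convexity of the coarse elements is relaxed to uniform star-shapedness with respect to a ball, and the number of neighbours of a subdomain drops out of the bound.
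\end{abstract}

\noindent\textbf{Keywords:} Additive Schwarz methods, discontinuous Galerkin methods, polytopic grids, mollification.

\section{Introduction}\label{sec:intro}

Discontinuous Galerkin (DG) methods can be posed on grids of general polygons and polyhedra, cf.~\cite{CDGH}. This makes them well suited to two-level solvers, since a coarse grid may be produced simply by merging fine elements. We write $h$ and $p$ for the mesh size and polynomial degree of the fine space, and $H$ and $q$ for those of the coarse space. For non-overlapping Schwarz preconditioners on standard grids, Feng and Karakashian~\cite{FK} proved a condition number bound of order $H/h$. The high-order bound $p^2H/h$ of Antonietti and Houston~\cite{AH} was sharpened to $p^2H/(qh)$ by Antonietti, Houston and Smears~\cite{AHS}; see also~\cite{Kr}. Dryja and Krzy\.zanowski~\cite{DK} studied the massively parallel variant, in which the local solvers act on subdomains, of size $\HH$, that lie inside the coarse elements.

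Antonietti, Houston, Pennesi and S\"uli~\cite{AHPS} combined these developments on polytopic grids. For nested grids with convex coarse elements $\D_j$, their main result (Theorem~6.5 and Remark~6.6; we use the numbering of the arXiv version of March 2019) states that the additive Schwarz operator satisfies
\begin{equation}\label{eq:source}
K(P_{ad})\lesssim \max_j\frac{\overline\rho_j}{\underline\rho_j}\,
\Bigl(\frac{p^2}{q}\frac Hh+\frac{p^2}{q^2}\frac{H^2}{h\HH}\Bigr)(N_{\mathbb S}+1).
\end{equation}
Here $\overline\rho_j$ and $\underline\rho_j$ are the extreme values of the diffusion coefficient on $\D_j$, and $N_{\mathbb S}$ bounds the number of neighbours of a subdomain.

The difficulty in proving~\eqref{eq:source} is to approximate a \emph{discontinuous} function on $\D_j$ by a single polynomial of degree $q$, stably in energy and with an $L^2$ error of order $H/q$. In~\cite{AHPS}, which follows~\cite{AHS}, the jumps are lifted to form a discrete gradient, a Neumann problem is solved on $\D_j$, and the error is estimated by duality. This requires an $H^2$ regularity theorem with a constant that is uniform over convex domains, Stein's extension theorem, and $hp$-approximation estimates on both grids. Doleǰs\'i and Hammerbauer~\cite{DH} later applied duality directly to the coarse Galerkin projection. Their argument also rests on $H^2$ regularity, and it treats a constant coefficient on a convex domain, with simplicial fine grids and coarse elements contained in the subdomains.

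Our aim is to prove~\eqref{eq:source} by elementary means. We mollify the discontinuous function at the length $H/q$ resolved by the coarse space. A single Cauchy--Schwarz estimate then controls both the gradient of the mollified function and its error. That estimate needs a bound on the mass of the mollifier on the mesh faces, which comes from an $L^1$ trace inequality. The same trace inequality bounds the cost of cutting a function along the subdomain boundaries. Apart from textbook analysis, the only result we quote is the inverse trace inequality for polynomials on a simplex. The outcome, Theorem~\ref{thm:main}, is~\eqref{eq:source} without the factor $N_{\mathbb S}+1$, under hypotheses implied by those of~\cite{AHPS}.

The individual tools are not new. Mollifiers which shrink the domain are classical on star-shaped sets and were developed for finite element analysis by Ern and Guermond~\cite{EG}. Integration along segments towards a ball goes back to Sobolev's representation formula, cf.~\cite[Chapter~4]{BrS}, and convolutions of DG functions were studied by Izs\'ak~\cite{Iz}. Approximation by extension to a cube and orthogonal expansion follows Babu\v{s}ka and Suri~\cite{BS} and Canuto and Quarteroni~\cite{CQ}; for $H^1$ functions on star-shaped sets, a version with explicit constants has recently been given by Chaumont-Frelet, Lemaire and Marczewski~\cite{CLM}. Our trace inequality is an $L^1$ form of those in~\cite{FK} and~\cite[Lemma~5]{Sm}; cf.\ also~\cite{BM}. What we add is the estimate of Lemma~\ref{lem:smooth}, and the observation that it can replace the whole duality argument.

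The article proceeds as follows. Sections~\ref{sec:dg} and~\ref{sec:as} define the discretization and the preconditioner. Section~\ref{sec:back} contains two facts on polynomial approximation which involve no mesh. Section~\ref{sec:prelim} establishes the estimates for discontinuous functions, from which the main theorem is deduced in Section~\ref{sec:cond}. Appendix~\ref{app} applies the same lemmas to a constant coefficient on a star-shaped domain; under an additional inverse inequality, this includes non-nested grids. Numerical experiments may be found in~\cite[Section~7]{AHPS}.

\section{The DG discretization on polytopic grids}\label{sec:dg}

Let $\Om\subset\R^d$, $d=2,3$, be a bounded polytopic domain, on which we consider $-\dvg(\rho\nabla u)=f$ with homogeneous Dirichlet data. Let $\T_h$ be a partition of $\Om$ into open polytopes $\kappa$ of diameter $h_\kappa$, and set $h:=\max_\kappa h_\kappa$. The element boundaries are divided into \emph{faces}, i.e., $(d-1)$-simplices which either are shared by two elements or lie on $\partial\Om$; the set of faces is $\F_h$. The coefficient $\rho$ equals a constant $\rho_\kappa>0$ on each $\kappa$.

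We denote by $\|\cdot\|_X$ the norm of $L^2(X)$ and by $\PP_p$ the polynomials of total degree at most $p$. Traces on the boundary of a set are taken from inside that set. The constants implied by $\lesssim$, $\gtrsim$ and $\eqsim$ depend only on $d$, on the penalty constant $C_\sigma$ below, and on the constants in the stated hypotheses.

\begin{definition}\label{def:adm}
A polytope $\omega$ is \emph{admissible} if $\partial\omega$ is a union of $(d-1)$-simplices $F$, each of which is a facet of an open $d$-simplex $S_F\subset\omega$, such that the $S_F$ are pairwise disjoint and have heights $\ell_F:=d|S_F|/|F|\gtrsim\diam\omega$.
\end{definition}

This is the condition of~\cite[Assumption~2.2]{AHPS}. It restricts neither the number nor the size of the faces.

\begin{assumption}\label{ass:fine}
Every $\kappa\in\T_h$ is admissible and satisfies $h_\kappa\eqsim h$.
\end{assumption}

Assumption~\ref{ass:fine} is in force throughout. For $p\ge1$ let
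\[
V_h:=\{v\in L^2(\Om): v|_\kappa\in\PP_p\ \ \forall\,\kappa\in\T_h\},
\]
and let $\nabla_h$ be the elementwise gradient. On a face shared by $\kappa^\pm$, with outward unit normals $n^\pm$, we put
\[
\jump v:=v^+n^++v^-n^-,\qquad \avg\tau:=\tfrac12(\tau^++\tau^-),\qquad
\langle\eta\rangle:=\frac{2\eta^+\eta^-}{\eta^++\eta^-}.
\]
On a boundary face, $\jump v:=vn$, $\avg\tau:=\tau$ and $\langle\eta\rangle:=\eta$. The symmetric interior penalty form and its energy norm are
\begin{align*}
\A(u,v)&:=\int_\Om\rho\nabla_hu\cdot\nabla_hv\dd x+\int_{\F_h}\sigma\jump u\cdot\jump v\dd s\\
&\qquad-\int_{\F_h}\langle\rho\rangle\bigl(\avg{\nabla_hu}\cdot\jump v+\avg{\nabla_hv}\cdot\jump u\bigr)\dd s,\\
\|v\|_{h,\rho}^2&:=\int_\Om\rho|\nabla_hv|^2\dd x+\int_{\F_h}\sigma|\jump v|^2\dd s,
\end{align*}
where $\sigma:=C_\sigma\langle\rho\rangle p^2/\langle h_\kappa\rangle$. On $V_h$ this is the form of~\cite{AHPS}, with the lifting operator and the weighted average written out. The harmonic mean of two positive numbers lies between their minimum and twice their minimum, so
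\begin{equation}\label{eq:sigma}
\sigma|_F\eqsim\frac{p^2}{h}\min\{\rho_\kappa: F\subset\partial\kappa\}\qquad\forall\,F\in\F_h.
\end{equation}

For a $d$-simplex $S$ with a facet $F$, Warburton and Hesthaven~\cite{WH} proved that $\|z\|_F^2\le\frac{(p+1)(p+d)}{d}\frac{|F|}{|S|}\|z\|_S^2$ for all $z\in\PP_p$. Summing over the simplices $S_F\subset\kappa$ gives
\begin{equation}\label{eq:inv}
\|z\|_{\partial\kappa}^2\lesssim\frac{p^2}{h}\|z\|_\kappa^2\qquad\forall\,z\in\PP_p,\ \kappa\in\T_h.
\end{equation}
Hence, for $v\in V_h$ and a constant $C_0$ independent of $C_\sigma$,
\[
\int_{\F_h}\frac{\langle\rho\rangle^2}{\sigma}|\avg{\nabla_hv}|^2\dd s
\le\frac{2h}{C_\sigma p^2}\sum_\kappa\rho_\kappa\|\nabla v\|_{\partial\kappa}^2
\le\frac{C_0}{C_\sigma}\int_\Om\rho|\nabla_hv|^2\dd x.
\]
By the Cauchy--Schwarz inequality, $|\A(v,v)-\|v\|_{h,\rho}^2|\le(C_0/C_\sigma)^{1/2}\|v\|_{h,\rho}^2$. As usual, we fix $C_\sigma$ large enough that
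\begin{equation}\label{eq:equiv}
\A(v,v)\eqsim\|v\|_{h,\rho}^2\qquad\forall\,v\in V_h.
\end{equation}

\section{The additive Schwarz preconditioner}\label{sec:as}

An \emph{agglomerate} $\omega$ is the interior of a union of closed fine elements. We write $\Gamma(\omega)$ for the union of the faces shared by two elements of $\omega$. The preconditioner uses two further partitions of $\Om$:
\begin{itemize}
\item a partition $\T_\HH=\{\Om_1,\dots,\Om_N\}$ into agglomerates, the subdomains, of maximal diameter $\HH$;
\item a coarse polytopic grid $\T_H=\{\D_j\}_j$, of maximal diameter $H$.
\end{itemize}

\begin{assumption}\label{ass:sub}
Every subdomain $\Om_i$ is admissible, satisfies $\diam\Om_i\eqsim\HH$, and is contained in a coarse element.
\end{assumption}

\begin{definition}
Given $r>0$, a bounded open set $D$ is \emph{$r$-star-shaped} if there is an open ball $B$ of radius $r\diam D$ such that $(1-t)D+tB\subset D$ for all $t\in[0,1]$. It is \emph{normalized} if, in addition, $\diam D=1$ and $B$ is centred at the origin.
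\end{definition}

\begin{assumption}\label{ass:coarse}
The coarse elements are $r$-star-shaped for a fixed $r>0$.
\end{assumption}

\begin{remark}\label{rem:convex}
In~\cite[Assumption~5.5]{AHPS} each $\D_j$ is a convex polytope with $|\D_j|\eqsim H^d$. This implies Assumption~\ref{ass:coarse}. Indeed, if $R$ is the inradius of $\D_j$, then the right prisms of height $R$ over its facets cover $\D_j$. Convexity also gives $|\partial\D_j|\lesssim H^{d-1}$. Thus $H^d\lesssim R|\partial\D_j|\lesssim RH^{d-1}$, and $B$ can be taken inside a largest inscribed ball.
\end{remark}

\textbf{Local solvers.} With $\chi_i$ the indicator function of $\Om_i$, the local spaces are $V_i:=\{\chi_iv: v\in V_h\}$, $i=1,\dots,N$.

\medskip
\textbf{Coarse solver.} For $1\le q\le p$ let $V_H:=\{v\in L^2(\Om): v|_{\D_j}\in\PP_q\ \forall\,j\}$. Under Assumption~\ref{ass:sub} the grids are nested, so $V_H\subset V_h$, and we take $V_0:=V_H$.

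\medskip
Let $P_i$ be the $\A$-orthogonal projection of $V_h$ onto $V_i$. The additive Schwarz operator $P_{ad}:=\sum_{i=0}^NP_i$ is self-adjoint with respect to $\A$, and $K(P_{ad})$ denotes the ratio of its largest and smallest eigenvalues. We abbreviate
\[
\overline\rho_j:=\max_{\D_j}\rho,\qquad\underline\rho_j:=\min_{\D_j}\rho,\qquad
\theta:=\frac{p^2}{q}\frac Hh+\frac{p^2}{q^2}\frac{H^2}{h\HH}.
\]
Note that $\theta\ge1$, since $q\le p$ and $h\le H$.

\section{Analytical background}\label{sec:back}

The two lemmas of this section are variants of classical results, cf.~\cite{BS,CQ,CLM}. We prove them because we need bounds in terms of the gradient alone, with constants that are uniform over the coarse elements.

\begin{lemma}[Extension]\label{lem:ext}
Let $D$ be a normalized $r$-star-shaped set and let $\widehat Q:=(-3,3)^d$. For each $u\in C^1(\R^d)$ there is a Lipschitz function $U$ on $\widehat Q$ such that $U=u$ in $D$ and $\|\nabla U\|_{\widehat Q}\lesssim\|\nabla u\|_D$.
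\end{lemma}

\begin{proof}
The gauge $\mu(x):=\inf\{s>0:x\in sD\}$ is positively homogeneous, satisfies $|x|\le\mu(x)\le|x|/r$, and $D=\{\mu<1\}$. Since $sD+s'B\subset(s+s')D$ for $s,s'>0$, we have $\mu(x+y)\le\mu(x)+|y|/r$, so $\mu$ is Lipschitz.

The inversion $T(x):=x/\mu(x)^2$ satisfies $\mu\circ T=1/\mu$. It is therefore its own inverse, and it maps $W:=\{x\in\widehat Q:\mu(x)>1\}$ into $D$. Both $W$ and $T(W)$ lie in the annulus $r^2/(3\sqrt d)\le|x|\le3\sqrt d$, on which $T$ has a Lipschitz constant depending only on $r$ and $d$. Thus $T:W\to T(W)$ is uniformly bi-Lipschitz, and a change of variables gives $\|\nabla(u\circ T)\|_W\lesssim\|\nabla u\|_D$. The set $\{\mu=1\}$ meets each ray from the origin once, and so has measure zero. Hence $U(x):=u\bigl(x/\max\{1,\mu(x)\}^2\bigr)$ has the required properties.
\end{proof}

\begin{lemma}[Legendre truncation]\label{lem:leg}
Let $D$ be an open set with $\diam D\le L$, let $x_0\in D$, and let $U$ be Lipschitz on $Q:=x_0+(-2L,2L)^d$. For each $q\ge1$ there is a $z\in\PP_q$ such that
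\[
\frac{q^2}{L^2}\|U-z\|_D^2+\|\nabla z\|_D^2\le4d\,\|\nabla U\|_Q^2.
\]
\end{lemma}

\begin{proof}
We may take $x_0=0$ and $L=1$. Let $\psi_\alpha$, $\alpha\in\mathbb N_0^d$, be the $L^2(Q)$-orthonormal tensor-product Legendre polynomials, and let $|\alpha|:=\sum_k\alpha_k$. Legendre's equation and an integration by parts show that, for Lipschitz $g$,
\[
b(g,\psi_\alpha)=\lambda_\alpha\int_Qg\psi_\alpha\dd x,\qquad\text{where}\quad
b(g,\tilde g):=\sum_{k=1}^d\int_Q(4-x_k^2)\,\partial_kg\,\partial_k\tilde g\dd x
\]
and $\lambda_\alpha:=\sum_k\alpha_k(\alpha_k+1)\ge|\alpha|^2/d$. Write $U=\sum_\alpha c_\alpha\psi_\alpha$ and $z:=\sum_{|\alpha|\le q}c_\alpha\psi_\alpha$. The $\psi_\alpha$ are orthogonal for the semidefinite form $b$, so Bessel's inequality gives $\sum_\alpha\lambda_\alpha c_\alpha^2\le b(U,U)\le4\|\nabla U\|_Q^2$. As $4-x_k^2\ge3$ in $D$, we have
\[
\|\nabla z\|_D^2\le b(z,z)=\sum_{|\alpha|\le q}\lambda_\alpha c_\alpha^2,\qquad
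q^2\|U-z\|_Q^2=q^2\sum_{|\alpha|>q}c_\alpha^2\le d\sum_{|\alpha|>q}\lambda_\alpha c_\alpha^2 .
\]
Adding these two bounds completes the proof.
\end{proof}

\section{Preliminary results}\label{sec:prelim}

We call a function \emph{piecewise smooth} if on each fine element it coincides with a member of $C^1(\R^d)$.

\begin{lemma}[Trace inequality]\label{lem:trace}
If $\omega$ is an admissible agglomerate and $g\ge0$ is piecewise smooth, then
\[
\int_{\partial\omega}g\dd s\lesssim\frac1{\diam\omega}\int_\omega g\dd x+\int_\omega|\nabla_hg|\dd x+\int_{\Gamma(\omega)}|\jump g|\dd s.
\]
\end{lemma}

\begin{proof}
Let $F$ and $S_F$ be as in Definition~\ref{def:adm}, and let $a$ be the vertex of $S_F$ opposite $F$. The normal component of $x-a$ equals $\ell_F$ on $F$ and vanishes on the other facets of $S_F$. Applying the divergence theorem to $(x-a)g$ on each set $S_F\cap\kappa$ and summing over $\kappa$, we get
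\[
\ell_F\int_Fg\dd s=\int_{S_F}\bigl(d\,g+(x-a)\cdot\nabla_hg\bigr)\dd x-\int_{\Gamma(\omega)\cap S_F}(x-a)\cdot\jump g\dd s.
\]
Now divide by $\ell_F$, use $|x-a|\le\diam\omega\lesssim\ell_F$, and sum over the disjoint $S_F$.
\end{proof}

The next lemma is the main step of the analysis.

\begin{lemma}[Mollification]\label{lem:smooth}
Let $D$ be an $r$-star-shaped agglomerate and let $0<\delta\le\diam D$. For each piecewise smooth $v$ there is a $u\in C^\infty(\R^d)$ such that
\[
\frac1{\delta^2}\|v-u\|_D^2+\|\nabla u\|_D^2\lesssim M^2:=\|\nabla_hv\|_D^2+\Bigl(\frac1h+\frac1\delta\Bigr)\|\jump v\|_{\Gamma(D)}^2 .
\]
\end{lemma}

\begin{proof}
All terms scale in the same way under dilations, so we may suppose that $D$ is normalized. Write $\Gamma:=\Gamma(D)$. Fix $\phi\in C_c^\infty(B)$, depending only on $r$ and $d$, with $\phi\ge0$ and $\int\phi=1$. For $0<t\le\delta/2$ define
\[
k_t(x,y):=t^{-d}\phi\Bigl(x+\frac{y-x}{t}\Bigr),\qquad u_t(x):=\int_Dk_t(x,y)v(y)\dd y.
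\]
For $x\in D$, the function $k_t(x,\cdot)$ has integral one and compact support in $(1-t)x+tB\subset D$. In particular $|y-x|\le t$ on this support, and $u_t(x)\to v(x)$ as $t\to0$ whenever $x$ lies inside an element. We show that $u:=u_{\delta/2}$ satisfies the stated bound.

\smallskip
\textbf{Step 1.} [A common majorant for $\nabla u_t$ and $\partial_tu_t$] Direct differentiation gives
\[
\nabla_xk_t=-(1-t)\nabla_yk_t,\qquad\partial_tk_t=-\dvg_y\Bigl(\frac{y-x}{t}\,k_t\Bigr).
\]
For any vector field $\tau\in C_c^1(D)^d$, elementwise integration by parts yields
\[
-\int_Dv\dvg\tau\dd y=\int_D\nabla_hv\cdot\tau\dd y-\int_\Gamma\jump v\cdot\tau\dd s.
\]
Fix $x\in D$. We choose first $\tau=(1-t)k_te$, with $e$ an arbitrary unit vector, and then $\tau=k_t(y-x)/t$. In both cases $|\tau|\le k_t$, and therefore
\begin{equation}\label{eq:major}
|\nabla u_t(x)|,\ |\partial_tu_t(x)|\le G_t(x):=\int_Dk_t|\nabla_hv|\dd y+\int_\Gamma k_t|\jump v|\dd s_y .
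\end{equation}

\smallskip
\textbf{Step 2.} [$L^2$ bound on the majorant] Lemma~\ref{lem:trace}, applied to $g=k_t(x,\cdot)$ on each fine element $\kappa\subset D$, shows that
\[
\int_\Gamma k_t\dd s_y\lesssim\frac1h\int_Dk_t\dd y+\int_D|\nabla_yk_t|\dd y\lesssim\frac1h+\frac1t.
\]
Hence, by the Cauchy--Schwarz inequality with weight $k_t$,
\[
G_t(x)^2\lesssim\int_Dk_t|\nabla_hv|^2\dd y+\Bigl(\frac1h+\frac1t\Bigr)\int_\Gamma k_t|\jump v|^2\dd s_y.
\]
We integrate over $x\in D$. Since $\int_{\R^d}k_t\dd x=(1-t)^{-d}\le2^d$ and $t\le\delta$, this gives
\begin{equation}\label{eq:G}
\|G_t\|_D\lesssim(\delta/t)^{1/2}M.
\end{equation}
From~\eqref{eq:major}, \eqref{eq:G} and Minkowski's inequality we conclude that
\[
\|\nabla u\|_D\le\|G_{\delta/2}\|_D\lesssim M,\qquad
\|v-u\|_D\le\int_0^{\delta/2}\|G_t\|_D\dd t\lesssim\delta M.\qedhere
\]
\end{proof}

For nested grids, we measure a function on a coarse element by the seminorm
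\[
|v|_j^2:=\|\nabla_hv\|_{\D_j}^2+\frac{p^2}{h}\|\jump v\|_{\Gamma(\D_j)}^2 .
\]
Both elements adjacent to a face in $\Gamma(\D_j)$ lie in $\D_j$, so~\eqref{eq:sigma} implies that
\begin{equation}\label{eq:sum}
\sum_j\underline\rho_j|v|_j^2\lesssim\|v\|_{h,\rho}^2\qquad\forall\,v\in V_h.
\end{equation}

\begin{lemma}[Coarse approximation]\label{lem:coarse}
Let Assumptions~\ref{ass:sub} and~\ref{ass:coarse} hold. For each $v\in V_h$ there is a $v_0\in V_H$ such that, for every $j$,
\[
\frac{q^2}{H^2}\|v-v_0\|_{\D_j}^2+|v-v_0|_j^2\lesssim|v|_j^2 .
\]
\end{lemma}

\begin{proof}
Fix $j$. The claim is invariant under translations and dilations, so we suppose that $\D_j$ is normalized; then $h\lesssim1\le H$. We apply Lemma~\ref{lem:smooth} on $\D_j$ with $\delta=1/q$. As $1/h+q\lesssim p^2/h$, the resulting function satisfies $q\|v-u\|_{\D_j}+\|\nabla u\|_{\D_j}\lesssim|v|_j$. We extend $u|_{\D_j}$ by Lemma~\ref{lem:ext} and apply Lemma~\ref{lem:leg} with $x_0=0$ and $L=1$. This yields $z\in\PP_q$ with $q\|u-z\|_{\D_j}+\|\nabla z\|_{\D_j}\lesssim|v|_j$. Set $v_0|_{\D_j}:=z$. Since $z$ has no jumps inside $\D_j$, the claim follows from the triangle inequality.
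\end{proof}

\begin{lemma}[Splitting over the subdomains]\label{lem:cut}
Let Assumption~\ref{ass:sub} hold. For each $w\in V_h$ and every $j$,
\[
\sum_{\Om_i\subset\D_j}\|\chi_iw\|_{h,\rho}^2\lesssim\overline\rho_j\,\theta\,\Bigl(\frac{q^2}{H^2}\|w\|_{\D_j}^2+|w|_j^2\Bigr).
\]
\end{lemma}

\begin{proof}
The jump of $\chi_iw$ equals $\jump w$ on $\Gamma(\Om_i)$, has modulus $|w|$ on $\partial\Om_i$, and vanishes elsewhere. If $\Om_i\subset\D_j$, then each of these faces belongs to an element of $\D_j$, so $\sigma\lesssim\overline\rho_jp^2/h$ there by~\eqref{eq:sigma}. Thus
\begin{equation}\label{eq:cut}
\sum_{\Om_i\subset\D_j}\|\chi_iw\|_{h,\rho}^2\lesssim\overline\rho_j\Bigl(|w|_j^2+\frac{p^2}{h}\sum_{\Om_i\subset\D_j}\|w\|_{\partial\Om_i}^2\Bigr).
\end{equation}
We apply Lemma~\ref{lem:trace} to $g=w^2$ on each $\Om_i\subset\D_j$, noting that $|\jump{w^2}|\le|\jump w|(|w^+|+|w^-|)$. After summation, the Cauchy--Schwarz inequality and then~\eqref{eq:inv} give
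\begin{align*}
\sum_{\Om_i\subset\D_j}\|w\|_{\partial\Om_i}^2
&\lesssim\frac1\HH\|w\|_{\D_j}^2+\|w\|_{\D_j}\|\nabla_hw\|_{\D_j}
+\|\jump w\|_{\Gamma(\D_j)}\Bigl(\sum_{\kappa\subset\D_j}\|w\|_{\partial\kappa}^2\Bigr)^{1/2}\\
&\lesssim\frac1\HH\|w\|_{\D_j}^2+\|w\|_{\D_j}|w|_j\\
&\le\Bigl(\frac{H^2}{q^2\HH}+\frac Hq\Bigr)\Bigl(\frac{q^2}{H^2}\|w\|_{\D_j}^2+|w|_j^2\Bigr).
\end{align*}
Inserting this into~\eqref{eq:cut} and recalling that $\theta\ge1$ proves the lemma.
\end{proof}

\section{Condition number estimates}\label{sec:cond}

We first record the part of the abstract Schwarz theory that we need. The argument is standard, cf.~\cite[Chapter~2]{TW}, and is valid for any subspace $V_0\subset V_h$.

\begin{lemma}\label{lem:abstract}
Let $\Lambda\ge1$. Suppose that for each $v\in V_h$ there is a $v_0\in V_0$ such that the functions $v_i:=\chi_i(v-v_0)$ satisfy $\sum_{i=1}^N\|v_i\|_{h,\rho}^2\lesssim\Lambda\|v\|_{h,\rho}^2$. Then $v=\sum_{i=0}^Nv_i$,
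\[
\sum_{i=0}^N\A(v_i,v_i)\lesssim\Lambda\,\A(v,v),\qquad\text{and}\qquad K(P_{ad})\lesssim\Lambda.
\]
\end{lemma}

\begin{proof}
An element lies in one subdomain and a face is adjacent to at most two. Therefore
\begin{equation}\label{eq:two}
\Bigl\|\sum_{i=1}^Nw_i\Bigr\|_{h,\rho}^2\le2\sum_{i=1}^N\|w_i\|_{h,\rho}^2\qquad\forall\,w_i\in V_i .
\end{equation}
Since $v_0=v-\sum_{i\ge1}v_i$, it follows that $\|v_0\|_{h,\rho}^2\lesssim\Lambda\|v\|_{h,\rho}^2$, and~\eqref{eq:equiv} gives the first bound.

Next, note that $\A(P_{ad}v,v)=\sum_{i\ge0}\A(P_iv,P_iv)$. By the Cauchy--Schwarz inequality and the first bound,
\[
\A(v,v)=\sum_{i=0}^N\A(P_iv,v_i)\lesssim\A(P_{ad}v,v)^{1/2}\bigl(\Lambda\,\A(v,v)\bigr)^{1/2},
\]
so every eigenvalue $\lambda$ of $P_{ad}$ satisfies $\lambda\gtrsim1/\Lambda$. On the other hand, \eqref{eq:equiv} and~\eqref{eq:two} imply that
\[
\A(P_{ad}v,P_{ad}v)\lesssim\sum_{i=0}^N\A(P_iv,P_iv)=\A(P_{ad}v,v).
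\]
Taking $v$ to be an eigenvector gives $\lambda^2\lesssim\lambda$, i.e., $\lambda\lesssim1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:fine}, \ref{ass:sub} and~\ref{ass:coarse} hold, let $1\le q\le p$, and let $C_\sigma$ be large enough for~\eqref{eq:equiv} to hold. Define
\[
C_\sharp^2:=\max_j\frac{\overline\rho_j}{\underline\rho_j}\,\Bigl(\frac{p^2}{q}\frac Hh+\frac{p^2}{q^2}\frac{H^2}{h\HH}\Bigr).
\]
Then every $v\in V_h$ can be written as $v=\sum_{i=0}^Nv_i$, with $v_i\in V_i$ and
\[
\sum_{i=0}^N\A(v_i,v_i)\lesssim C_\sharp^2\,\A(v,v).
\]
Moreover, $K(P_{ad})\lesssim C_\sharp^2$.
\end{theorem}

\begin{proof}
Take $v_0$ from Lemma~\ref{lem:coarse} and put $w:=v-v_0$. By Lemma~\ref{lem:cut}, Lemma~\ref{lem:coarse} and~\eqref{eq:sum}, in that order,
\[
\sum_{i=1}^N\|\chi_iw\|_{h,\rho}^2
\lesssim\theta\sum_j\overline\rho_j\Bigl(\frac{q^2}{H^2}\|w\|_{\D_j}^2+|w|_j^2\Bigr)
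\lesssim\theta\sum_j\overline\rho_j|v|_j^2
\lesssim C_\sharp^2\|v\|_{h,\rho}^2 .
\]
Both assertions follow from Lemma~\ref{lem:abstract} with $\Lambda=C_\sharp^2$.
\end{proof}

\begin{remark}[Comparison of hypotheses]
Assumptions~\ref{ass:fine} and~\ref{ass:sub} are among the hypotheses of~\cite{AHPS}, and Assumption~\ref{ass:coarse} follows from them by Remark~\ref{rem:convex}. Hence Theorem~\ref{thm:main} contains~\cite[Theorem~6.5]{AHPS} and the estimate~\eqref{eq:source}; as there, $\Om$ may be non-convex. We have not used the coverings by shape-regular simplices of~\cite[Assumption~2.3]{AHPS}, the bound $N_{\mathbb S}$, or the star-shapedness of the subdomains required in~\cite[Lemma~5.13]{AHPS}.
\end{remark}

\begin{remark}[The coarse elements]
Convexity of the $\D_j$ is a standing assumption in~\cite{AHPS}, cf.\ Remark~6.7 there, although it is not repeated in the statement of Theorem~6.5. Some condition of this kind is necessary, since admissibility of the $\D_j$ does not suffice.

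To see this, let $\Om=(-1,3)^2$, $p=q=1$ and $0<\varepsilon<1/2$. Form $\D_1$ by merging $S^-=(0,1)^2$ and $S^+=(1,2)\times(1-\varepsilon,2)$. Cut each of $S^\pm$ into two fine elements along its vertical bisector $F^\pm$. Tile the rest of $\Om$ by rectangles with sides in $[1/2,1]$, which serve as both fine and coarse elements, and take $\T_\HH=\T_h$. All these sets are admissible, uniformly in $\varepsilon$. With $\rho=1/\varepsilon$ in $\D_1$ and $\rho=1$ elsewhere, we have $C_\sharp^2\eqsim1$, and the indicator function $v$ of $S^-$ satisfies $\|v\|_{h,\rho}\lesssim1$. However, any decomposition of $v$, with $z:=v_0|_{\D_1}\in\PP_1$, satisfies
\[
\sum_{i\ge1}\|v_i\|_{h,\rho}^2\gtrsim\varepsilon^{-1}\bigl(|\nabla z|^2+\|1-z\|_{F^-}^2+\|z\|_{F^+}^2\bigr)\gtrsim\varepsilon^{-1}.
\]
\end{remark}

\appendix
\section{Constant coefficient and non-nested grids}\label{app}

Two supplements to the main theorem, both for constant $\rho$, are given in~\cite[Remark~6.7 and Appendix~B]{AHPS}. Their counterparts here are obtained by mollifying on $\Om$ instead of on each $\D_j$. As in~\cite{AHPS}, the coarse space for possibly non-nested grids is $V_0:=\Pi V_H$, where $\Pi$ is the $L^2(\Om)$-orthogonal projection onto $V_h$.

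\begin{theorem}
Let Assumption~\ref{ass:fine} and~\eqref{eq:equiv} hold, with $\rho\equiv1$ and $1\le q\le p$. Suppose that $\Om$ is $r$-star-shaped (for instance, convex), that $h\le H$, and that $|\D_j|\gtrsim H^d$ for all $j$.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:sub} holds, then $K(P_{ad})\lesssim\theta$.
\item[(ii)] If $\|\nabla z\|_\kappa\lesssim p^2h^{-1}\|z\|_\kappa$ for all $z\in\PP_p$ and $\kappa\in\T_h$, then $K(P_{ad})\lesssim p^4H^2/(q^2h^2)$, whether or not $\T_h$ and $\T_H$ are nested.
\end{enumerate}
\end{theorem}

The inverse inequality in (ii) is also used in~\cite[Appendix~B]{AHPS}, where it follows from a further hypothesis on $\T_h$. Our volume condition on the $\D_j$ takes the place of the covering assumption used there.

\begin{proof}
We may suppose that $\Om$ is normalized, so that $H\le1$. Let $v\in V_h$. Lemma~\ref{lem:smooth} with $D=\Om$ and $\delta=H/q$, followed by Lemma~\ref{lem:ext}, provides a Lipschitz function $U$ with
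\[
\frac qH\|v-U\|_\Om+\|\nabla U\|_{\widehat Q}\lesssim\|v\|_{h,1}.
\]
Choose $x_j\in\D_j$, and define $v_H|_{\D_j}$ by applying Lemma~\ref{lem:leg} to $U$ on the cube $Q_j:=x_j+(-2H,2H)^d\subset\widehat Q$. If $x\in Q_j$, then $\D_j\subset x+(-3H,3H)^d$. By the volume condition, a point therefore lies in boundedly many $Q_j$. Summing over $j$ gives
\begin{equation}\label{eq:global}
\frac{q^2}{H^2}\|v-v_H\|_\Om^2+\sum_j\|\nabla v_H\|_{\D_j}^2\lesssim\|v\|_{h,1}^2 .
\end{equation}
Put $w:=v-\Pi v_H=\Pi(v-v_H)$. In case (i) we have $w=v-v_H$ and $|w|_j\le|v|_j+\|\nabla v_H\|_{\D_j}$. Lemma~\ref{lem:cut}, \eqref{eq:sum} and~\eqref{eq:global} then yield $\sum_i\|\chi_iw\|_{h,1}^2\lesssim\theta\|v\|_{h,1}^2$. In case (ii) we use the assumed inverse inequality, \eqref{eq:inv}, the bound $\|w\|_\Om\le\|v-v_H\|_\Om$ and~\eqref{eq:global} to obtain
\[
\sum_{i=1}^N\|\chi_iw\|_{h,1}^2\lesssim\sum_\kappa\Bigl(\|\nabla w\|_\kappa^2+\frac{p^2}{h}\|w\|_{\partial\kappa}^2\Bigr)
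\lesssim\frac{p^4}{h^2}\|w\|_\Om^2\lesssim\frac{p^4}{q^2}\frac{H^2}{h^2}\|v\|_{h,1}^2 .
\]
In both cases Lemma~\ref{lem:abstract} completes the proof.
\end{proof}

\end{document}
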